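\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[round,authoryear]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{algo}[theorem]{Algorithm}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\FDR}{\mathrm{FDR}}
\newcommand{\hR}{\widehat R}
\newcommand{\hQ}{\widehat Q}
\newcommand{\Tout}{T_{\mathrm{out}}}

\title{Finite-Sample FDR Control over Networks of Any Size\\ with a Fixed Number of Bits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

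\begin{abstract}
A network of $N$ sites tests $m$ hypotheses and must keep the false discovery rate (FDR) of its combined discoveries below $\alpha$. The cost of existing protocols grows with the network: budgeted BONuS-GA (Pournaderi, 2026) sends $O((N+\sqrt m)\log m)$ bits and needs independent null p-values. We show that the necessary communication does not depend on the size of the network, and we determine its order. In \emph{polled aggregation}, a random sample of sites broadcasts at most $B$ bits in total and the others only listen. It controls $\FDR\le\alpha$ for every $N$, $m$ and $B$, assuming only that the sites are independent and that their estimates of their false discoveries are conservative in expectation at each fixed threshold. This covers arbitrary dependence within sites when the rejection regions are fixed, and arbitrary locally learned regions when the nulls are independent. For equal site sizes and regular mean curves, the protocol loses $O(m/\min\{B,N\})$ true discoveries against the oracle threshold. We prove a matching lower bound for all interactive protocols, even when sites may volunteer, silence is free and messages have unlimited length. Coming within $\delta m$ discoveries of the oracle therefore takes $\Theta(1/\delta)$ bits in the whole network, however large it is.
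\end{abstract}

\section{Introduction}

\subsection{The problem: how many bits does one error rate cost?}

In distributed multiple testing, each of $N$ sites holds data on its own hypotheses, $m$ in all. The union of their discoveries should have false discovery rate \citep{BH} at most $\alpha$, with power close to that of a centralized analysis and with little communication.

Greedy aggregation \citep{PXb} achieves this asymptotically for fixed $N$. \citet{P26} showed by simulation that its FDR can exceed $\alpha$ at finite $m$, and introduced budgeted BONuS-GA, which is valid at every $m$ when the null p-values are independent. That protocol hears from every site and sends $O((N+\sqrt m)\log m)$ bits. The term $\sqrt m\log m$ is attributed there to the goal of high power. The paper has no lower bound on communication. It also leaves open dependence within sites, and how to pool the error budget of many small sites.

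We ask how much communication finite-sample FDR control with near-oracle power requires in a large network. The answer is a number of bits that depends on the tolerated loss of power, and not on $N$ or $m$.

\subsection{What must be agreed on, and why a poll is not enough}

A site can rank its own hypotheses without help. What it cannot know is where to cut its ranking, because strong signals at other sites pay for weaker discoveries at this one. The network has to agree on one threshold. Our benchmark is the oracle that chooses this threshold knowing the distribution of the data. The \emph{loss} of a protocol is the expected number of true discoveries by which it falls short of the oracle.

A poll of $k$ random sites estimates the threshold with error of order $k^{-1/2}$. Subtracting a safety margin of this size costs order $m/\sqrt k$ discoveries. Subtracting nothing gives no guarantee, since the threshold is placed where the polled counts happen to look favorable. To lose only $m/k$, the estimation error must be allowed to go in both directions and to cancel on average. The FDR bound must still hold for every distribution, including those where the threshold cannot be estimated.

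\subsection{Contributions}

For sites of equal size and regular mean curves, we determine the minimax loss among $B$-bit protocols with finite-sample FDR control:
\begin{equation}\label{eq:law}
\text{minimax loss}\;\asymp\;\frac{m}{\min\{B,N\}} .
\end{equation}

\begin{enumerate}[leftmargin=*,label=(\arabic*)]
\item \textbf{Polled aggregation (Section~\ref{sec:main}), the principal contribution.} About $k$ random sites send $O(k)$ bits in total. The protocol counts discoveries up to a threshold that passes with room to spare, and counts estimated false discoveries up to a threshold that nearly passes. This gives $\FDR\le\alpha$ with no regularity condition and no per-site budgets (Theorem~\ref{thm:fdr}). The loss is $O(m/k)$ in regular networks (Theorem~\ref{thm:power}). If the sites rank by accurate posterior null probabilities, the same bound holds against every centralized rule with marginal FDR at most $\alpha$ (Corollary~\ref{cor:oracle}).

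\item \textbf{A subsampling identity (Section~\ref{sec:sub}).} A step-up threshold computed from $k$ random hypotheses has exactly the same FDR on all $m$ hypotheses as on those $k$, under any dependence (Theorem~\ref{thm:transfer}). This gives a second protocol whose cost is free of $N$ and $m$, and which allows positive dependence between sites.

\item \textbf{A matching lower bound (Section~\ref{sec:lower}).} Any valid protocol in which at most $B$ sites transmit loses $\Omega(m/\min\{B,N\})$ discoveries on some regular network with independent nulls (Theorem~\ref{thm:lower}).
\end{enumerate}

Table~\ref{tab:methods} compares the procedures. The longer proofs are in the appendices.

\paragraph{What is borrowed and what is new.} The estimate of false discoveries in Proposition~\ref{prop:charge} is that of \citet{STS}, in the leave-one-out form used by \citet{LFL}. Comparing two counts with an offset follows \citet{BC}, and a final randomization to restore validity appears in \citet{FL}. Redrawing one observation is the standard device of algorithmic stability \citep{BE}. \citet{Ang} uses it to bound the excess risk of a data-chosen threshold by the expected number of near crossings of the target level. The information bound behind our converse is of the type used in distributed estimation \citep{BGMNW}. To our knowledge, the following are new: finite-sample control of the network-wide FDR from a poll, the observable correction \eqref{eq:phi}, the identity of Theorem~\ref{thm:transfer} for an arbitrary finite family of hypotheses, and the tradeoff \eqref{eq:law}.

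\begin{table}[t]
\centering\small
\caption{Cost and guarantee of each procedure. The poll size $k$ is chosen by the user.}
\label{tab:methods}
\begin{tabular}{@{}llll@{}}
\toprule
Procedure & Sites heard & Bits, $O(\cdot)$ & $\FDR\le\alpha$ under\\
\midrule
Greedy aggregation & $N$ (fixed) & $\sqrt m\log m$ & $m\to\infty$\\
Sample-and-forward & $N$ & $N\log m$ & positive dependence\\
Budgeted BONuS-GA & $N$ & $(N+\sqrt m)\log m$ & independent nulls\\
Polled aggregation (Thm.~\ref{thm:fdr}) & $k$ on average & $k$ & Assumption~\ref{ass:cal}\\
Subsampled BH (Thm.~\ref{thm:transfer}) & at most $k$ & $k\log k$ & positive dependence\\
\bottomrule
\end{tabular}
\end{table}

\subsection{A running example: many small correlated sites}\label{sec:example}

Each site observes $n$ Gaussian statistics with unit variances and an unknown correlation matrix of its own, and computes one-sided p-values. A fixed fraction of the statistics in the network, placed arbitrarily, have their mean shifted by a fixed positive amount. Different sites are independent. Polled aggregation controls the FDR here for all correlation matrices. With $O(1/\delta)$ bits it comes within $\delta m$ true discoveries of the oracle p-value threshold, for every $n$ and every $N\gtrsim1/\delta$. Section~\ref{sec:setting} checks the assumptions.

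\subsection{Related work}

QuTE \citep{QuTE} forwards p-values along a graph. Sample-and-forward \citep{PXa} and proportion matching \citep{PXb} approximate the pooled Benjamini--Hochberg (BH) procedure with $O(\log m)$ bits from every site. In the broadcast BH protocol of \citet{ES}, a sensor speaks only if its p-value is small, so the cost grows with the number of discoveries. \citet{SQL} and \citet{DH} study the limits of communication in a different problem, where all sites hold evidence on the same hypotheses.

For centralized testing, \citet{HJ}, \citet{GS} and \citet{NF} control the FDR under block or graphical dependence. Our calibration assumption resembles the definition of compound p-values. For independent compound p-values, the FDR of BH is at most $1.93\alpha$ and can reach $7\alpha/6$ \citep{BS}. \citet{LBSR} give related bounds, also with inflation factors, for estimates based on negative controls. All these procedures use data from every block.

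\section{Observations, assumptions, and communication model}\label{sec:setting}

Site $i$ has data $X_i$ and $m_i$ hypotheses, of which an unknown set $\mathcal H_{0,i}$ is null. The null sets may be fixed or random. The sizes are fixed and known, $m=\sum_im_i$, and
\[
N_*=m/\max_im_i ,
\]
which equals $N$ when the sizes are equal. From $X_i$ the site computes two objects indexed by a threshold $t\in[0,1]$:
\begin{itemize}[leftmargin=*]
\item a \emph{path} of rejection sets $\mathcal R_i(t)$, increasing in $t$, with $\mathcal R_i(0)=\emptyset$;
\item a \emph{charge} $Q_i(t)$, its estimate of the number of nulls in $\mathcal R_i(t)$. The charge is nondecreasing, with $Q_i(0)=0$ and $Q_i(1)\le\kappa m_i$ for a known $\kappa\ge1$.
\end{itemize}
Let $R_i(t)=|\mathcal R_i(t)|$, $V_i(t)=|\mathcal R_i(t)\cap\mathcal H_{0,i}|$ and $T_i=R_i-V_i$. We write $R,V,T,Q$ for the sums over sites. For the final output of a protocol, the false discovery proportion is the number of rejected nulls divided by the number of rejections, with $0/0=0$. Its expectation is the FDR. The number of rejected non-nulls is $\Tout$.

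\begin{assumption}[Independent sites, calibrated in mean]\label{ass:cal}
The pairs $(X_i,\mathcal H_{0,i})$ are independent across sites, and $\E V(t)\le\E Q(t)$ for every fixed $t$.
\end{assumption}

This is all that FDR control will need. The sites need not be identically distributed.

\paragraph{A charge for p-values.} Suppose site $i$ holds p-values $P_{ih}$, $h\le m_i$. Fix $\lambda\in(0,1)$ and let the path reject only p-values in $[0,\lambda]$. Let $\Gamma_{ih}(t)$ be the set of $x$ such that $h$ would belong to $\mathcal R_i(t)$ if $P_{ih}$ were replaced by $x$. With $\nu$ denoting Lebesgue measure, put
\begin{equation}\label{eq:charge}
Q_i(t)=\sum_{h=1}^{m_i}\frac{\1\{P_{ih}>\lambda\}}{1-\lambda}\,\nu\bigl(\Gamma_{ih}(t)\bigr),
\qquad\kappa=\max\Bigl\{1,\frac{\lambda}{1-\lambda}\Bigr\}.
\end{equation}

\begin{proposition}\label{prop:charge}
Suppose that, given the null sets, each null $P_{ih}$ is uniform and independent of the variables that determine $\Gamma_{ih}(\cdot)$. Then $\E V(t)\le\E Q(t)$, with equality if no non-null p-value exceeds $\lambda$.
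\end{proposition}

\begin{proof}
For a null $h$, both $\1\{P_{ih}\in\Gamma_{ih}(t)\}$ and the $h$th term of \eqref{eq:charge} have conditional mean $\nu(\Gamma_{ih}(t))$ given those variables. The non-null terms are nonnegative, and they vanish in the stated case.
\end{proof}

There are two main cases.
\begin{itemize}[leftmargin=*]
\item \emph{Fixed regions.} If the $\Gamma_{ih}(t)$ are fixed in advance, for instance as unions of intervals, the dependence within a site is unrestricted.
\item \emph{Independent nulls.} By this we mean the assumption of \citet{P26}: given the null sets, the null p-values are independent uniforms, independent of the non-null ones. The path may then be any function of the site's data, including a greedy ranking of intervals by their own counts. No masking or splitting is needed. Assumption~\ref{ass:cal} holds conditionally on the null sets and the non-null p-values.
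\end{itemize}

The second assumption is used only for power. It involves only expectations.

\begin{assumption}[Regular network]\label{ass:reg}
The network is \emph{$L$-regular with slack $s$}, where $L\ge1$, if there are $\mu>0$, $t^*\in(0,1-1/L]$ and functions $r,q,p$ on $[0,1]$ such that:
\begin{enumerate}[label=(\alph*)]
\item $\E R(t)$, $\E Q(t)$, $\E T(t)$ are within $s$ of $\mu r(t)$, $\mu q(t)$, $\mu p(t)$, for all $t$;
\item each $f\in\{r,q,p\}$ vanishes at $0$, is nondecreasing and $L$-Lipschitz, and satisfies
\[
|f(t)-f(t^*)-f'(t^*)(t-t^*)|\le L(t-t^*)^2\quad\text{for all }t;
\]
\item $r(t^*)=1$, $q(t^*)=\alpha$, and $q(t)-\alpha r(t)\ge(t-t^*)/L$ for $t\ge t^*$.
\end{enumerate}
The \emph{oracle power} is $T^*=\mu p(t^*)$.
\end{assumption}

With zero slack, $t^*$ is the largest threshold with $\E Q(t)\le\alpha\E R(t)$. The oracle then makes $\mu$ discoveries on average, of which $T^*$ are true.

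In the running example, take $\Gamma_{ih}(t)=(0,\lambda t^2]$ and let $G$ be the average distribution function of the p-values. Then $\E R(t)=mG(\lambda t^2)$ and $\E Q(t)=m\bar\pi\lambda t^2$, where $\bar\pi=(1-G(\lambda))/(1-\lambda)$. The function $G$ is smooth and strictly concave on $(0,1)$, and $G'(x)$ tends to infinity more slowly than any power of $1/x$ as $x\to0$. So the network is regular whenever $\bar\pi\lambda>\alpha G(\lambda)$. The constant $L$ does not depend on $N$, $n$ or the correlations.

\paragraph{Communication.} The center relays each message by broadcast, so all sites share one transcript. We count each bit once; counting the relay doubles the total. The sites also share random numbers that are independent of the data. A protocol has a bounded number of turns. In each turn one site, chosen from the transcript and the shared randomness, either transmits or stays silent. At the end, every site chooses its rejections from its own data, its random numbers and the transcript. Our lower bound treats silence as free. Our protocols draw no information from it.

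\section{Polled aggregation}\label{sec:main}

\subsection{Idea}

Each site rounds its curves $R_i$ and $Q_i$ at random to step functions with values in $\{0,1\}$. For most sites both are certain to be zero, and these sites need not speak. The sums of the rounded curves are unbiased for a multiple of $R$ and $Q$.

The natural cut is the last threshold at which the total charge is at most $\alpha$ times the number of discoveries. Assumption~\ref{ass:cal} does not make this cut valid, even with exact totals: for compound p-values and $Q_i(t)=m_it$ it is the BH procedure, which can fail \citep{BS}. The difficulty is that a site influences the threshold at which it is charged. One site, however, can shift the polled criterion by at most $2$. Its influence is therefore bounded by how far the cut moves when the criterion is shifted by a constant, and the center can see that distance.

\subsection{The procedure}

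\begin{algo}[Polled aggregation]\label{alg:poll}
\emph{Inputs:} the level $\alpha\in(0,1)$, a poll size $k\in[1,N_*]$ and a bit budget $B$. Put $\rho=k/(\kappa m)$, $M=2^{\lceil\log_2k\rceil}$ and $\mathcal T=\{0,1/M,\dots,1\}$. Let $U_0,\dots,U_N$ be shared independent uniforms.
\begin{enumerate}[leftmargin=*]
\item \textbf{Poll.} Site $i$ is polled if $U_i<km_i/m$. For $t\in\mathcal T$ define
\[
\hR_i(t)=\1\{U_i<\rho R_i(t)\},\qquad \hQ_i(t)=\1\{U_i<\rho Q_i(t)\}.
\]
Both vanish at sites that are not polled. Let $\hR,\hQ$ be their sums, and $W=\alpha\hR-\hQ$.
\item \textbf{Cuts.} For $j\in\mathbb Z$ define, with $\max\emptyset=0$,
\[
\tau_j=\max\{t\in\mathcal T:W(t)\ge-2j\}.
\]
The polled sites find $\tau_0$, $\hR(\tau_{-2})$ and $\hQ(\tau_6)$ by the bisection of Section~\ref{sec:comm}. If this would take more than $B$ bits, they stop and nothing is rejected.
\item \textbf{Output.} Let
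\begin{equation}\label{eq:phi}
\phi=\min\Bigl\{1,\ \frac{\alpha\,\hR(\tau_{-2})}{\hQ(\tau_6)+6}\Bigr\}.
\end{equation}
If $U_0<\phi$, every site, polled or not, rejects $\mathcal R_i(\tau_0)$. Otherwise nothing is rejected.
\end{enumerate}
\end{algo}

We say that the protocol \emph{abstains} if the budget runs out or $U_0\ge\phi$.

\subsection{Main results}

\begin{theorem}[FDR control]\label{thm:fdr}
Under Assumption~\ref{ass:cal}, Algorithm~\ref{alg:poll} has $\FDR\le\alpha$ for every $N$, all site sizes, every $k\in[1,N_*]$ and every $B$. The proof is in Appendix~\ref{app:fdr}.
\end{theorem}

\begin{theorem}[Power]\label{thm:power}
There are constants $C_0,C_1\ge1$, depending only on $L$ and $\alpha$, with the following property. If the sites are independent, the network is $L$-regular with slack $\kappa m/k$, and $B\ge C_0k$, then
\[
\E\Tout\;\ge\;T^*-C_1\frac{\kappa m}{k},
\]
and the protocol abstains with probability at most $C_1\kappa m/(k\mu)$. The proof is in Appendix~\ref{app:power}.
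\end{theorem}

For $B\ge C_0$, the choice $k=\min\{B/C_0,N_*\}$ gives the upper bound in \eqref{eq:law}. The constants do not involve $\mu/m$, so discoveries need not make up a fixed fraction of the hypotheses.

\paragraph{Why it works.} Redrawing one site moves $\tau_j$ no further than $\tau_{j-1}$ or $\tau_{j+1}$. Inside an expectation, a sum of independent monotone curves evaluated at $\tau_j$ can therefore be replaced by its mean curve, or the reverse, at the price of one step in $j$. Three such replacements prove Theorem~\ref{thm:fdr}. The first cancels $\hR$ against the unobserved denominator $R$. The second turns $V$ into its mean, where Assumption~\ref{ass:cal} applies. The third turns the mean charge into $\hQ$.

The same replacement gives a contracting recursion between the biases $\E\tau_j-t^*$ at neighboring values of $j$. When $\mu\asymp\kappa m$, it shows that the cuts have bias $O(1/k)$, while their mean squared error is also $O(1/k)$. Power is smooth at $t^*$, so fluctuations of size $k^{-1/2}$ enter only through their square.

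The oracle of Theorem~\ref{thm:power} is tied to the sites' path. For a good path it is optimal among all rules.

\begin{corollary}[Comparison with all centralized rules]\label{cor:oracle}
Suppose that the sites are independent, the nulls are independent, and no non-null p-value exceeds $\lambda$. Let $\ell_{ih}=\PP(h\in\mathcal H_{0,i}\mid X_i)$. Assume that the expected numbers of total, false and true discoveries along the path $\{h:P_{ih}\le\lambda,\ \ell_{ih}\le t\}$ are curves $\mu r,\mu q,\mu p$ as in Assumption~\ref{ass:reg}(b,c). Let the sites use the path $\{h:P_{ih}\le\lambda,\ \hat\ell_{ih}<t\}$ and the charge \eqref{eq:charge}, for any local estimates $\hat\ell_{ih}\ge0$ with
\[
\frac1m\sum_{i,h}\E\bigl[|\hat\ell_{ih}-\ell_{ih}|\,\1\{P_{ih}\le\lambda\}\bigr]\le\frac1{8Lk^2}.
\]
If $B\ge C_0k$, then Algorithm~\ref{alg:poll} loses at most $C_1\kappa m/k$ expected true discoveries against every centralized rule whose numbers of false and total discoveries satisfy $\E V\le\alpha\E R$.
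\end{corollary}

The competing rule may know the distribution and see all the data. For fixed $k$, any estimator that is consistent in the displayed sense qualifies once the sites are large. The FDR bound holds however poor the estimates are.

\subsection{Communication}\label{sec:comm}

Each of $\hR_i,\hQ_i$ has at most one jump. Sending the jump locations takes one round and $O(k\log(2k))$ bits on average. The following bisection removes the logarithm.

Each polled site first sends $\hR_i(1)$ and $\hQ_i(1)$. Call a grid point \emph{known} once $\hR$ and $\hQ$ have been found there; initially these are $0$ and $1$. The rounds treat dyadic cells $(a,b]$ of length $1,\frac12,\dots,\frac2M$, starting from $(0,1]$. A cell is \emph{live} if
\begin{enumerate}[label=(L\arabic*)]
\item $\alpha\hR(b)-\hQ(a)\ge-12$, and
\item no point $t>b$ known at the start of the round has $W(t)\ge4$.
\end{enumerate}
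For each jump in a live cell, its site sends one bit to say which half contains it. The midpoint becomes known, and the two halves are examined in the next round.

Let $-2\le j\le6$. If $\tau_j>0$, every cell containing $\tau_j$ is live, because $W(\tau_j)\ge-12$ and $W<4$ to the right of $\tau_j$. Hence $\tau_j$ is known at the end. It is the largest known point with $W\ge-2j$, or $0$ if there is none. So the bisection always finds the exact quantities in Step~2. In a regular network the live cells shrink geometrically toward $t^*$, and a typical polled site sends $O(1)$ bits (Lemma~\ref{lem:bits}).

\subsection{Remarks and variants}

\begin{remark}[A few large sites]
If the p-values are independent, a site can fix its regions on a held-out part of its data and enter each remaining hypothesis as a separate site. The theorems then apply conditionally on the held-out data, with $N_*$ equal to the number of remaining hypotheses. A few large hubs therefore need not limit $k$.
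\end{remark}

\begin{remark}[Learned regions under dependence]
\citet{P26} asks whether the guarantee of BONuS-GA extends to positive regression dependence (PRDS). It does not. Take one site whose $m$ null p-values all equal the same uniform variable, which is a PRDS model. Use $m$ synthetic p-values and bandwidth $\alpha m^{-1/2}$. With probability tending to $\lambda$, all the real p-values fall in one candidate interval, which is ranked first and accepted. The FDR thus tends to $\lambda$, whose default is $\frac12$. This is why Proposition~\ref{prop:charge} asks that a region be learned from data independent of the p-value it judges.
\end{remark}

\section{A subsampling alternative}\label{sec:sub}

For step-up procedures on p-values, a sample of hypotheses can stand in for the network with no correction. Number the hypotheses $1,\dots,m$, and let $\mathcal S$ be a uniformly random $k$-subset, independent of the data.

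\begin{theorem}[The FDR of a subsample is the FDR of the network]\label{thm:transfer}
Let $\hat t\in[0,1]\cup\{-\infty\}$ be computed from the sampled p-values. Suppose that, for each $t\in[0,1]$, whether $\hat t=t$ is determined by the sampled p-values that exceed $t$. Suppose also that some sampled p-value is at most $\hat t$ whenever $\hat t\ge0$. Then, for every joint distribution of the p-values, the rejection sets
\[
\{h\le m:P_h\le\hat t\}\qquad\text{and}\qquad\{h\in\mathcal S:P_h\le\hat t\}
\]
have the same FDR.
\end{theorem}

\begin{proof}
Fix all the p-values and the null set, so that $\hat t$ has finitely many possible values. Fix one of them, $t\ge0$, and condition on $\mathcal S\cap\{h:P_h>t\}$. This determines whether $\hat t=t$. If it does, the rest of $\mathcal S$ is a uniformly random subset of $\{h:P_h\le t\}$ of a fixed positive size. Its expected proportion of nulls is the proportion of nulls in $\{h:P_h\le t\}$. Sum over $t$ and average over the data.
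\end{proof}

The argument is a finite-population form of the identity of \citet{Storey} for i.i.d.\ mixtures. The BH threshold of the sample, set to $-\infty$ when BH rejects nothing, meets both conditions. A subvector of a PRDS vector is PRDS. By the bound of \citet{BY}, applying this threshold at every site gives $\FDR\le\alpha$ whenever the network's p-values are PRDS on the nulls. Each sampled hypothesis sends only $\min\{\lceil kP_h/\alpha\rceil,k+1\}$, which takes $O(\log(2k))$ bits.

\section{Why fewer bits cannot work}\label{sec:lower}

A poll might seem wasteful. Sites with informative data could volunteer, the silence of the others carries information, and every site can adapt its decisions to its own data. None of this improves the rate.

\begin{theorem}[Lower bound]\label{thm:lower}
Let $\alpha\le\frac14$ and $\epsilon=10^{-6}\alpha^4$. Fix $N\ge1/\epsilon$, $n\ge1$ and $B\ge1$. There are two distributions for a network of $N$ i.i.d.\ sites with $n$ hypotheses each, and a common path and charge with $\kappa\le1/\epsilon$, such that:
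\begin{enumerate}[label=(\roman*)]
\item both have independent nulls, satisfy Assumption~\ref{ass:cal} with equality, and are $(1/\alpha)$-regular with zero slack;
\item if, under both, a protocol has $\FDR\le\alpha$ and the expected number of sites that ever transmit is at most $B$, then under one of them
\[
T^*-\E\Tout\;\ge\;10^{-5}\alpha^2\,\frac{m}{\min\{B,N\}} .
\]
\end{enumerate}
The protocol need not use the path or the charge, and its messages may have any length. The proof is in Appendix~\ref{app:lower}.
\end{theorem}

In a $B$-bit protocol at most $B$ sites transmit. Theorems~\ref{thm:fdr}, \ref{thm:power} and~\ref{thm:lower} therefore prove \eqref{eq:law} for $N\ge1/\epsilon$ and any fixed $\alpha\le\frac14$, $L\ge1/\alpha$ and $\kappa\ge1/\epsilon$. The infimum in \eqref{eq:law} is over $B$-bit protocols with $\FDR\le\alpha$ under Assumption~\ref{ass:cal}. The supremum is over the networks that are also $L$-regular with zero slack. (For $B<C_0$, rejecting nothing attains the rate.) In particular, $O(N)$ bits achieve the same minimax rate as sending all the data.

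\section{Discussion}

The cost of finite-sample FDR control in a large network is set by the power one is willing to give up. It does not grow with the number of sites or hypotheses. Every site must still listen, so this conclusion relies on a broadcast downlink. Three questions remain.

\paragraph{Constants and abstention.} The constants are not optimized, and we report no simulations. The factor \eqref{eq:phi} is close to one only when $\alpha\hR(\tau_0)$ is large compared with the offsets. We do not know whether the coin in Step~3 can be removed under Assumption~\ref{ass:cal} at the same rate.

\paragraph{Other benchmarks.} Outside Assumption~\ref{ass:reg} we prove validity but no power bound. Our oracle constrains a ratio of expectations, as in \citet{SC}. A rule that randomizes between a high and a low false discovery proportion can exceed its power at the same FDR \citep{NW}, and we do not compete with such rules.

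\paragraph{Learning across sites.} Here each site ranks its hypotheses alone. Small sites with a shared unknown alternative could also spend bits on learning a common ranking. The optimal cost of that task is not covered by \eqref{eq:law}.

\appendix

\section{The exchange lemma; proof of Theorem~\ref{thm:fdr}}\label{app:fdr}

Let $Z=(Z_1,\dots,Z_N)$ have independent coordinates. For functions $F,F^+$ of $Z$, write $F\preceq F^+$ if $F(z')\le F^+(z)$ whenever $z$ and $z'$ differ in at most one coordinate.

\begin{lemma}[Exchange]\label{lem:ex}
Let $Y_i(t)\ge0$ be bounded, nondecreasing in $t\in\mathcal T$, and determined by $Z_i$. Put $Y=\sum_iY_i$ and $\bar Y(t)=\E Y(t)$. Let $H\preceq H^+$ be nonnegative, and let $\sigma\preceq\sigma^+$ take values in $\mathcal T$. Then
\[
\E[H\,Y(\sigma)]\le\E[H^+\bar Y(\sigma^+)],\qquad
\E[H\,\bar Y(\sigma)]\le\E[H^+Y(\sigma^+)].
\]
\end{lemma}

\begin{proof}
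Replace $Z_i$ by an independent copy, and mark the resulting quantities with a prime. The curve $Y_i'$ is independent of $Z$, and $Y_i$ is independent of $Z'$. With $\bar Y_i(t)=\E Y_i(t)$,
\begin{align*}
\E[H\,Y_i(\sigma)]&=\E[H'Y_i'(\sigma')]\le\E[H^+Y_i'(\sigma^+)]=\E[H^+\bar Y_i(\sigma^+)],\\
\E[H\,\bar Y_i(\sigma)]&=\E[H'Y_i(\sigma')]\le\E[H^+Y_i(\sigma^+)].
\end{align*}
Sum over $i$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fdr}]
Changing $(X_i,\mathcal H_{0,i},U_i)$ at one site changes $\hQ$ by at most $1$ and $W$ by at most $1+\alpha<2$, uniformly in $t$. With $G_j=\hQ(\tau_j)+j$, it follows that
\begin{equation}\label{eq:shift}
\tau_{j-1}\le\tau_j'\le\tau_{j+1},\qquad G_j'\ge\hQ(\tau_{j-1})-1+j=G_{j-1}.
\end{equation}
Running out of bits only empties the output. Averaging over $U_0$ therefore gives
\[
\FDR\le\alpha\,\E\bigl[H\,\hR(\tau_{-2})\bigr],\qquad H=\frac{V(\tau_0)}{(R(\tau_0)\vee1)\,G_6}.
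\]

\emph{(a) The denominator.} Condition on the data and the null sets, and take $Z_i=U_i$. The curves $V$ and $R$ are now fixed, and $\hR$ has mean curve $\rho R$ because $\rho R_i\le1$. By \eqref{eq:shift},
\[
H\preceq H^+=\frac{V(\tau_1)}{(R(\tau_{-1})\vee1)\,G_5}.
\]
The first inequality of Lemma~\ref{lem:ex} gives
\[
\E\bigl[H\,\hR(\tau_{-2})\bigr]\le\E\bigl[H^+\rho R(\tau_{-1})\bigr]\le\rho\,\E\frac{V(\tau_1)}{G_5}.
\]

\emph{(b) The numerator.} Now take $Z_i=(X_i,\mathcal H_{0,i},U_i)$. Write $\bar V,\bar Q$ for the mean curves of $V,Q$. Since $\rho Q_i\le1$, the mean curve of $\hQ$ is $\rho\bar Q$. Apply in turn the first inequality of the lemma, Assumption~\ref{ass:cal}, and the second inequality:
\[
\rho\,\E\frac{V(\tau_1)}{G_5}\le\rho\,\E\frac{\bar V(\tau_2)}{G_4}
\le\E\frac{\rho\bar Q(\tau_2)}{G_4}\le\E\frac{\hQ(\tau_3)}{G_3}\le1.\qedhere
\]
\end{proof}

\section{Power and bit count; proofs of Theorem~\ref{thm:power} and Corollary~\ref{cor:oracle}}\label{app:power}

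Throughout, $C$ and $O(\cdot)$ depend only on $L$ and $\alpha$. Put
\[
\delta=\frac1{\rho\mu}=\frac{\kappa m}{k\mu}.
\]
Since $T^*\le L\mu$, the theorem is trivial for $\delta>1$, so assume $\delta\le1$. Assumption~\ref{ass:reg}(a) at $t^*$ gives $\mu\le2\kappa m$, and hence $1/M\le1/k\le2\delta$. Define
\[
\hat r=\delta\hR,\quad\hat q=\delta\hQ,\quad\hat w=\delta W,\quad w=\alpha r-q,\quad
\Delta=\max_{\mathcal T}|\hat r-r|+\max_{\mathcal T}|\hat q-q|.
\]
The mean curves of $\hat r$, $\hat q$ and $T/\mu$ are within $\delta$ of $r$, $q$ and $p$. Write $r',q'$ for the derivatives at $t^*$. Assumption~\ref{ass:reg} gives $t^*\ge1/L$ and $q'-\alpha r'\ge1/L$, and therefore
\begin{equation}\label{eq:drift}
w(t^*+y)\le-\frac yL\quad(0\le y\le1-t^*),\qquad
w(t^*-y)\ge\frac y{2L}\quad\Bigl(0\le y\le\frac1{4L^2}\Bigr).
\end{equation}

\subsection{The cuts are close to the oracle cut}

\begin{lemma}\label{lem:loc}
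$\E\Delta^4\le C\delta^2$, and $|\tau_j-t^*|\le C\{\Delta+(1+|j|)\delta\}$ for all $j$.
\end{lemma}

\begin{proof}
Write $\hR_i(t)=\1\{\xi_i\le t\}$ with independent $\xi_i\in\mathcal T\cup\{\infty\}$, and let $\varepsilon_i$ be independent random signs. Given the $\xi_i$, the values $\sum_i\varepsilon_i\hR_i(t)$ are partial sums of a simple random walk with $\hR(1)$ steps. Symmetrization and Doob's $L^4$ inequality give
\[
\E\max_{\mathcal T}|\hR-\E\hR|^4\le16\,(4/3)^4\cdot3\,\E\hR(1)^2\le C\delta^{-2},
\]
because $\hR(1)$ is a sum of independent indicators with mean at most $(L+1)/\delta$. The same holds for $\hQ$. This proves the first claim.

Let $x=\Delta+2|j|\delta$. By \eqref{eq:drift}, every grid point beyond $t^*+Lx$ has $\hat w<-2|j|\delta$, so $\tau_j\le t^*+Lx$. Suppose $2Lx+1/M\le1/(4L^2)$. Then there is a grid point $t^*-y$ with $2Lx\le y\le2Lx+1/M$, and it has $\hat w\ge2|j|\delta$. So $\tau_j\ge t^*-2Lx-1/M$. In the remaining case, $|\tau_j-t^*|\le1\le4L^2(2Lx+1/M)$.
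\end{proof}

Put $e_j=\E\tau_j-t^*$. Lemma~\ref{lem:loc} gives $\E(\tau_j-t^*)^2\le C(1+j^2)\delta$, so by Assumption~\ref{ass:reg}(b),
\begin{equation}\label{eq:taylor}
\E f(\tau_j)=f(t^*)+f'(t^*)\,e_j+O\bigl((1+j^2)\delta\bigr),\qquad f\in\{r,q,p\}.
\end{equation}
Lemma~\ref{lem:ex} with $H=H^+=1$ gives
\begin{equation}\label{eq:sandwich}
\E r(\tau_{j-1})-\delta\le\E\hat r(\tau_j)\le\E r(\tau_{j+1})+\delta,
\end{equation}
and likewise for the pairs $(\hat q,q)$ and $(T/\mu,p)$. Both displays remain true when every $\tau_j$ inside a curve is replaced by $\tau_j^\sharp=\min\{\tau_j+1/M,1\}$, because $\tau_j^\sharp\preceq\tau_{j+1}^\sharp$ and $|f(\tau_j^\sharp)-f(\tau_j)|\le2L\delta$.

\subsection{The cuts are nearly unbiased}

\begin{lemma}\label{lem:bias}
$|e_j|\le C\delta$ for $-3\le j\le7$.
\end{lemma}

\begin{proof}
Let $\gamma=\alpha r'/q'$. Since $q'-\alpha r'\ge1/L$ and $q'\le L$, we have $q'\ge1/L$ and $0\le\gamma\le1-L^{-2}$.

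\emph{Upper bound.} Let $j\ge0$. As $W(0)=0$, the set defining $\tau_{j+1}$ is nonempty, so
\[
\hat q(\tau_{j+1})\le\alpha\hat r(\tau_{j+1})+2(j+1)\delta .
\]
Take expectations and use \eqref{eq:sandwich}, \eqref{eq:taylor} and $q(t^*)=\alpha r(t^*)$. This gives
\[
e_j\le\gamma\,e_{j+2}+C(1+j^2)\delta\qquad(j\ge0).
\]
Since $|e_j|\le1$ for all $j$, iteration yields $e_7\le C\delta\sum_{l\ge0}\gamma^l\{1+(7+2l)^2\}=O(\delta)$.

\emph{Lower bound.} Let $j\le0$. If $\tau_{j-1}<1$, then $\hat w(\tau_{j-1}^\sharp)<2(1-j)\delta$ by maximality. If $\tau_{j-1}=1$, then $\hat w(1)\ge0$ while $w(1)\le-L^{-2}$. In that case $\Delta\ge L^{-2}$ and $\hat w(1)\le\Delta\le L^2\Delta^2$. In both cases
\[
\alpha\hat r(\tau_{j-1}^\sharp)\le\hat q(\tau_{j-1}^\sharp)+2(1-j)\delta+L^2\Delta^2 .
\]
Taking expectations as before gives
\[
-e_j\le\gamma\,(-e_{j-2})+C(1+j^2)\delta\qquad(j\le0),
\]
and iteration yields $-e_{-3}\le C\delta$. Finally, $e_j$ is nondecreasing in $j$.
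\end{proof}

\subsection{The bisection uses $O(k)$ bits}

\begin{lemma}\label{lem:bits}
There is a constant $C_0$ such that the bisection needs more than $C_0k$ bits with probability at most $C\delta$.
\end{lemma}

\begin{proof}
Consider the round with cells of length $\eta$. We claim that every live cell $(a,b]$ lies within $C(\eta+\Delta+\delta)$ of $t^*$.

By (L1), $w(a)\ge-(12\delta+L\eta+\Delta)$. So \eqref{eq:drift} gives $a\le t^*+L(12\delta+L\eta+\Delta)$.

For the other side let $y=2L(\Delta+4\delta)$. The claim is trivial unless $y+\eta\le1/(4L^2)$. In that case let $t_0$ be the largest multiple of $\eta$ not exceeding $t^*-y$. Then $t_0>0$, and $W(t_0)\ge4$ by \eqref{eq:drift}. Every cell containing $t_0$ satisfies (L1). Hence either $t_0$ is known at the start of the round, or a longer cell containing it failed (L2). In both cases some known point $t\ge t_0$ has $W(t)\ge4$. By (L2), a live cell has $b\ge t_0\ge t^*-y-\eta$. This proves the claim.

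Between grid points $a<b$ there are at most $\delta^{-1}\{2L(b-a)+2\Delta\}$ jumps. So the round costs at most $C\delta^{-1}(\eta+\Delta+\delta)$ bits. Let $K$ be the number of polled sites. Summing over the $\log_2M$ rounds and using $\delta^{-1}\le2k$, the total is at most
\[
2K+Ck+C\delta^{-1}\Delta\log_2M .
\]
Chebyshev's inequality gives $\PP(K>2k)\le1/k$. By Lemma~\ref{lem:loc},
\[
\PP(\delta^{-1}\Delta\log_2M>k)\le C\delta^{-2}(\log_2M)^4/k^4\le C/k .
\]
Since $1/k\le2\delta$, the lemma follows.
\end{proof}

\subsection{Completing the proofs}

\begin{proof}[Proof of Theorem~\ref{thm:power}]
By \eqref{eq:taylor}, \eqref{eq:sandwich} and Lemma~\ref{lem:bias},
\begin{equation}\label{eq:two}
\E T(\tau_0)\ge T^*-C\mu\delta,\qquad \E[\hat r(\tau_6)-\hat r(\tau_{-2})]\le C\delta .
\end{equation}
Since $\hQ(\tau_6)\le\alpha\hR(\tau_6)+12$,
\[
1-\phi\le\frac{\alpha\{\hat r(\tau_6)-\hat r(\tau_{-2})\}+18\delta}{\alpha\hat r(\tau_6)+18\delta}.
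\]
Also $|\hat r(\tau_6)-1|\le\Delta+L|\tau_6-t^*|$, so $\PP(\hat r(\tau_6)<\frac12)\le C\delta$ by Lemma~\ref{lem:loc}. Hence $\E(1-\phi)\le C\delta$. Together with Lemma~\ref{lem:bits}, this shows that the event $\mathcal A$ of abstaining has probability at most $C\delta$.

We have $\E T(1)\le(L+1)\mu$. By independence of the sites and $\max_im_i\le m/k\le\mu\delta$,
\[
\operatorname{Var}T(1)\le(\max_im_i)\,\E T(1)\le C\mu^2\delta .
\]
Therefore
\[
\E[T(\tau_0)\1_{\mathcal A}]\le\E T(1)\,\PP(\mathcal A)+\sqrt{\operatorname{Var}T(1)\,\PP(\mathcal A)}\le C\mu\delta .
\]
Subtract this from \eqref{eq:two} and recall that $\mu\delta=\kappa m/k$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:oracle}]
Let $x=1/(4Lk)$. At threshold $t$, the two paths can disagree only on hypotheses with $P_{ih}\le\lambda$ and either $|\hat\ell_{ih}-\ell_{ih}|>x$ or $|\ell_{ih}-t|\le x$. The expected number of these is at most $m/(8Lk^2x)+2L\mu x\le m/k$. Proposition~\ref{prop:charge} gives $\E Q(t)=\E V(t)$. So the network is $L$-regular with slack $m/k$, and Theorem~\ref{thm:power} applies with $T^*=(1-\alpha)\mu$.

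The rest is the argument of \citet{SC}. By independence, $\ell_{ih}$ is also the posterior null probability given all the data. It equals $1$ when $P_{ih}>\lambda$. As $r$ is continuous, $\alpha\mu=\E\sum\ell_{ih}\1\{\ell_{ih}\le t^*\}<t^*\mu$. For any rule with $R$ discoveries, $V$ false and $T$ true,
\[
t^*\E T-(1-t^*)\E V=\E[t^*R-V]\le\E\sum_{i,h}(t^*-\ell_{ih})_+=(t^*-\alpha)\mu .
\]
If $\E V\le\alpha\E R$, the left side is at least $(t^*-\alpha)\E T/(1-\alpha)$. Hence $\E T\le T^*$.
\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

We build two networks whose oracles reject different fractions of the hypotheses. A valid procedure pays quadratically for rejecting the wrong fraction, and the transcript cannot reliably tell the two networks apart.

\paragraph{Step 1: the two networks.} Put $\lambda=1-\epsilon$, $B_*=\min\{B,\epsilon N\}\ge1$ and $\eta=1/(16\sqrt{B_*})$. Network $s\in\{1,2\}$ has parameter $\pi=\pi_s$, where $\pi_1=\frac12$ and $\pi_2=\frac12(1-\eta)$. We drop the subscript when only one network is involved. Let $\gamma=1-\pi\epsilon$ and
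\[
g(x)=\frac{\gamma}{2\sqrt{\lambda x}}\quad(0<x\le\lambda),\qquad g(x)=\pi\quad(\lambda<x\le1).
\]
This is a density with $g\ge\pi$. With probability $\pi$, all hypotheses at site $i$ are null and its first p-value $P_i$ is uniform. Otherwise all are non-null and $P_i$ has density $(g-\pi)/(1-\pi)$. The other $n-1$ p-values are independent uniforms in both cases. For $n=1$ this is the usual two-groups model.

The path rejects the whole site when $0<P_i\le\lambda t^2$, and the charge is $Q_i(t)=n\lambda t^2\1\{P_i>\lambda\}/\epsilon$. Then
\[
\E R(t)=m\gamma t,\qquad\E Q(t)=\E V(t)=m\pi\lambda t^2,\qquad t^*=\frac{\alpha\gamma}{\pi\lambda}\in[2\alpha,0.6].
\]
So $r(t)=t/t^*$, $q(t)=\alpha(t/t^*)^2$ and $p=r-q$. These satisfy Assumption~\ref{ass:reg} with $L=1/\alpha$, which proves (i).

Let $\theta=2\pi\lambda/\gamma^2\in[0.8,1]$. The oracle rejects on average the fraction
\[
u^*=\gamma t^*=2\alpha/\theta\in[2\alpha,0.6],
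\]
and $T^*=(1-\alpha)u^*m$. Since $u_2^*/u_1^*\ge1/(1-\eta)$,
\begin{equation}\label{eq:sep}
u_2^*-u_1^*\ge2\alpha\eta .
\end{equation}

\paragraph{Step 2: the loss is quadratic.} Consider any procedure with $\FDR\le\alpha$. Let $d_i\in[0,1]$ be the fraction of site $i$'s hypotheses that it rejects, and $u=N^{-1}\sum_id_i$. We show that
\begin{equation}\label{eq:quad}
\frac{T^*-\E\Tout}{m}\ge\frac15\,\E(u-u^*)^2-\frac{25}{\alpha^2N}.
\end{equation}

The variables $\xi_i=\int_0^{P_i}g$ are i.i.d.\ uniform. The posterior null probability $\pi/g(P_i)$ equals $\theta\xi_i$ if $P_i\le\lambda$, and equals $1\ge\theta\xi_i$ otherwise. Let $mv$ be the conditional expected number of false discoveries, given the data and all randomization. Then $\E\Tout=m\E(u-v)$ and $\FDR=\E[v/u]$, with $0/0=0$.

Let $F_N$ be the empirical distribution function of the $\xi_i$. Put $D=\sup_x|F_N(x)-x|$ and
\[
J(x)=\frac1x\int_0^x\{F_N(y)-y\}\,dy,\qquad J(0)=0.
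\]
From $d_i\xi_i\ge d_iu-(u-\xi_i)_+$ we get $v\ge\theta u\{u/2-J(u)\}$. With the multiplier $\zeta=2(1-2\alpha)/\theta\in(0,2.5]$, this yields
\[
u-v-\zeta\Bigl(\frac vu-\alpha\Bigr)\le(1-\alpha)u^*-\frac\theta2(u-u^*)^2+\theta(u+\zeta)J(u).
\]
We have $|J|\le D$, and $|J(b)-J(a)|\le2D(b-a)/b$ for $0\le a<b$. Hence
\[
(u+\zeta)J(u)-(u^*+\zeta)J(u^*)\le\frac{5D}{\alpha}|u-u^*|\le\frac{(u-u^*)^2}4+\frac{25D^2}{\alpha^2}.
\]
Now $\E J(u^*)=0$. The inequality $\PP(D>x)\le2e^{-2Nx^2}$ \citep{Massart} gives $\E D^2\le1/N$. Taking expectations and using $\E[v/u]\le\alpha$ proves \eqref{eq:quad}.

\paragraph{Step 3: the transcript carries little information.} Let $Y_i$ consist of site $i$'s data and private randomness. Enlarge the transcript to a record $\Pi$ that includes the shared randomness and the silences, and that reveals all of $Y_i$ when site $i$ first transmits. Later turns of that site then add nothing. Each turn reveals a function of the past and of a single $Y_i$. By induction, given the record at any time, the $Y_i$ of the sites that have not transmitted are independent. Each has its original law conditioned on the set $E_i$ of values consistent with its silence.

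The likelihood ratio of $Y_i$ between the two networks is constant on $\{P_i\le\lambda\}$ and on $\{P_i>\lambda\}$. The quotient of these two constants is
\[
\beta=(1-\eta)\gamma_1/\gamma_2\in[1-2\eta,1].
\]
So for any set $E$ of positive probability, the conditional laws $\PP_s^E=\PP_s(\,\cdot\mid Y_i\in E)$ of $Y_i$ satisfy
\begin{equation}\label{eq:lr}
\beta\le\frac{d\PP_1^E}{d\PP_2^E}\le\frac1\beta,\qquad
\mathrm{TV}(\PP_1^E,\PP_2^E)\le2\eta\,\PP_1^E(P_i>\lambda).
\end{equation}
For the second bound, note that the two laws differ only in the weight they give to $\{P_i>\lambda\}$, and that this weight under $\PP_2^E$ is between $\beta$ and $1$ times its value under $\PP_1^E$.

Consider a turn of a site that has not yet transmitted, and let $F$ be the event that it does so now. The density in \eqref{eq:lr} is within $4\eta$ of one. Hence $|\PP_1^E(F)-\PP_2^E(F)|\le4\eta\min\{\PP_2^E(F),1-\PP_2^E(F)\}$. The $\chi^2$ divergence between the outcomes of the turn is therefore at most
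\[
16\eta^2\,\PP_2^E(F)+\frac{\{\PP_1^E(F)-\PP_2^E(F)\}^2}{1-\PP_2^E(F)}
\le32\eta^2\,\PP_2^E(F)\le64\eta^2\,\PP_1^E(F).
\]
The second term on the left accounts for silence. Summed over turns, the probabilities $\PP_1^E(F)$ have expectation equal to the expected number of transmitting sites. Since $\mathrm{KL}\le\chi^2$, the chain rule bounds the Kullback--Leibler divergence between the two laws of $\Pi$ by $64\eta^2B$. By data processing, it is also at most $N\chi^2(g_1\|g_2)\le\eta^2\epsilon N$. It is thus at most $64\eta^2B_*=\frac14$. By Pinsker's inequality, the two laws of $\Pi$ are within $\frac12$ in total variation.

\paragraph{Step 4: local decisions cannot compensate.} Let $\bar u_s=\E_s[u\mid\Pi]$. Each $d_i$ is a function of $Y_i$ and $\Pi$. By \eqref{eq:lr},
\[
|\bar u_1-\bar u_2|\le\frac{2\eta}N\sum_i\PP_1(P_i>\lambda\mid\Pi).
\]
The right side has mean $\eta\epsilon$ under $\PP_1$. So the event $\mathcal G=\{|\bar u_1-\bar u_2|\le\alpha\eta\}$ has $\PP_1(\mathcal G)\ge1-\epsilon/\alpha\ge\frac34$. By Step~3, the minimum of the two laws of $\Pi$ gives $\mathcal G$ mass at least $\frac14$. On $\mathcal G$, \eqref{eq:sep} implies
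\[
(\bar u_1-u_1^*)^2+(\bar u_2-u_2^*)^2\ge\alpha^2\eta^2/2 .
\]
By Jensen's inequality, $\max_s\E_s(u-u_s^*)^2\ge\alpha^2\eta^2/16$. Insert this in \eqref{eq:quad} and use $1/N\le\epsilon/B_*$. For one of the two networks,
\[
\frac{T^*-\E\Tout}m\ge\frac1{B_*}\Bigl(\frac{\alpha^2}{20480}-\frac{25\epsilon}{\alpha^2}\Bigr)
\ge\frac{10^{-5}\alpha^2}{\min\{B,N\}} .
\]
This proves (ii).\hfill$\square$

\begin{thebibliography}{99}\small

\bibitem[Angelopoulos(2026)]{Ang}
A.~N. Angelopoulos. Conformal risk control for non-monotonic losses. arXiv:2602.20151, 2026.

\bibitem[Barber and Cand\`es(2015)]{BC}
R.~F. Barber and E.~J. Cand\`es. Controlling the false discovery rate via knockoffs. \emph{Annals of Statistics}, 43:2055--2085, 2015.

\bibitem[Barber and Samworth(2025)]{BS}
R.~F. Barber and R.~J. Samworth. False discovery rate control with compound p-values. arXiv:2507.21465, 2025.

\bibitem[Benjamini and Hochberg(1995)]{BH}
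Y.~Benjamini and Y.~Hochberg. Controlling the false discovery rate: a practical and powerful approach to multiple testing. \emph{Journal of the Royal Statistical Society B}, 57:289--300, 1995.

\bibitem[Benjamini and Yekutieli(2001)]{BY}
Y.~Benjamini and D.~Yekutieli. The control of the false discovery rate in multiple testing under dependency. \emph{Annals of Statistics}, 29:1165--1188, 2001.

\bibitem[Bousquet and Elisseeff(2002)]{BE}
O.~Bousquet and A.~Elisseeff. Stability and generalization. \emph{Journal of Machine Learning Research}, 2:499--526, 2002.

\bibitem[Braverman et~al.(2016)]{BGMNW}
M.~Braverman, A.~Garg, T.~Ma, H.~L. Nguyen, and D.~P. Woodruff. Communication lower bounds for statistical estimation problems via a distributed data processing inequality. In \emph{ACM Symposium on Theory of Computing}, 2016.

\bibitem[Dubey and Huo(2026)]{DH}
P.~Dubey and X.~Huo. Federated multiple testing with quantized p-values under family-wise error control. arXiv:2609.19708, 2026.

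\bibitem[Ermis and Saligrama(2010)]{ES}
E.~B. Ermis and V.~Saligrama. Distributed detection in sensor networks with limited range multimodal sensors. \emph{IEEE Transactions on Signal Processing}, 58:843--858, 2010.

\bibitem[Fithian and Lei(2022)]{FL}
W.~Fithian and L.~Lei. Conditional calibration for false discovery rate control under dependence. \emph{Annals of Statistics}, 50:3091--3118, 2022.

\bibitem[Guo and Sarkar(2020)]{GS}
W.~Guo and S.~Sarkar. Adaptive controls of FWER and FDR under block dependence. \emph{Journal of Statistical Planning and Inference}, 208:13--24, 2020.

\bibitem[Heesen and Janssen(2015)]{HJ}
P.~Heesen and A.~Janssen. Inequalities for the false discovery rate (FDR) under dependence. \emph{Electronic Journal of Statistics}, 9:679--716, 2015.

\bibitem[Lee et~al.(2026)]{LBSR}
J.~Lee, R.~F. Barber, R.~J. Samworth, and Z.~Ren. Compound p-values for competition-based testing. arXiv:2610.20411, 2026.

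\bibitem[Luo et~al.(2024)]{LFL}
Y.~Luo, W.~Fithian, and L.~Lei. Estimating the false discovery rate of variable selection. arXiv:2408.07231, 2024.

\bibitem[Massart(1990)]{Massart}
P.~Massart. The tight constant in the Dvoretzky--Kiefer--Wolfowitz inequality. \emph{Annals of Probability}, 18:1269--1283, 1990.

\bibitem[Nguyen and Fithian(2025)]{NF}
D.~T. Nguyen and W.~Fithian. Controlling the false discovery rate under a non-parametric graphical dependence model. arXiv:2506.24126, 2025.

\bibitem[Nie and Wu(2023)]{NW}
Y.~Nie and Y.~Wu. Large-scale multiple testing: fundamental limits of false discovery rate control and compound oracle. arXiv:2302.06809, 2023.

\bibitem[Pournaderi(2026)]{P26}
M.~Pournaderi. Finite-sample FDR control for greedy aggregation over networks. arXiv:2609.14170, 2026.

\bibitem[Pournaderi and Xiang(2023a)]{PXa}
M.~Pournaderi and Y.~Xiang. Sample-and-forward: communication-efficient control of the false discovery rate in networks. In \emph{IEEE International Symposium on Information Theory}, pages 1949--1954, 2023.

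\bibitem[Pournaderi and Xiang(2023b)]{PXb}
M.~Pournaderi and Y.~Xiang. On large-scale multiple testing over networks: an asymptotic approach. \emph{IEEE Transactions on Signal and Information Processing over Networks}, 9:442--457, 2023.

\bibitem[Ramdas et~al.(2017)]{QuTE}
A.~Ramdas, J.~Chen, M.~J. Wainwright, and M.~I. Jordan. QuTE: decentralized multiple testing on sensor networks with false discovery rate control. In \emph{IEEE Conference on Decision and Control}, 2017.

\bibitem[Storey(2003)]{Storey}
J.~D. Storey. The positive false discovery rate: a Bayesian interpretation and the q-value. \emph{Annals of Statistics}, 31:2013--2035, 2003.

\bibitem[Storey et~al.(2004)]{STS}
J.~D. Storey, J.~E. Taylor, and D.~Siegmund. Strong control, conservative point estimation and simultaneous conservative consistency of false discovery rates: a unified approach. \emph{Journal of the Royal Statistical Society B}, 66:187--205, 2004.

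\bibitem[Su et~al.(2015)]{SQL}
W.~Su, J.~Qian, and L.~Liu. Communication-efficient false discovery rate control via knockoff aggregation. arXiv:1506.05446, 2015.

\bibitem[Sun and Cai(2007)]{SC}
W.~Sun and T.~T. Cai. Oracle and adaptive compound decision rules for false discovery rate control. \emph{Journal of the American Statistical Association}, 102:901--912, 2007.

\end{thebibliography}
\end{document}
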